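# On the computational complexities of Quantified Integer Implication with exogenous antecedents

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we study Quantified Integer Implications (QIIs) whose antecedent constrains only the universally quantified variables. We classify them by *width*, the largest number of variables in one inequality of the antecedent. The consequent is arbitrary, variables may be unbounded, and the number of quantifier alternations is part of the input. First, we show that width two is complete for exponential time with polynomially many alternations, which is the complexity of the theory of real addition. Hardness holds even if the antecedent is a box whose side length is a universal variable. Secondly, we show that width three is polynomial-time equivalent to full Presburger Arithmetic. Thirdly, our algorithm for width two places width one in **PSPACE**. Finally, if the antecedent may contain existential variables, then Presburger hardness begins at width two.

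## 1 Introduction

A Quantified Integer Implication is a sentence over the integers of the form

$$\exists x_1\,\forall y_1\ldots\exists x_n\,\forall y_n\;\;[\,Cx+Ny\le d\ \rightarrow\ Ax+My\le b\,]. \tag{1}$$

It describes a game in which the player **X** picks the existential variables and the player **Y** picks the universal ones. **Y** wins if the antecedent ends up true and the consequent false.

Wojciechowski, Subramani and Eirinakis (2016) introduced QII and compared it with three forms of Quantified Integer Programming (QIP). In these, the moves of **Y** lie in a box, in an orthant, or in the whole space. All three sets are products of intervals, so **Y** chooses each coordinate independently of the others. We ask what happens when the coordinates are coupled. *How much coupling among the moves of* **Y** *does it take to make the game hard, if* **X** *has no influence on which moves are legal?*

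We call a QII *exogenous* (an EQII) if $C=0$. The *width* of a QII is the largest number of variables occurring in one inequality of its antecedent. We write $\mathrm{EQII}_w$ for the problem of deciding EQIIs of width at most $w$, with any consequent and any number of alternations.

Let **AEXP(poly)** be the class of problems decided by alternating Turing machines in time $2^{\mathrm{poly}}$ with polynomially many alternations. The first-order theory of real addition is complete for this class. Presburger Arithmetic (**PA**) is complete for its doubly exponential analogue (Berman, 1980). A problem is **PA-complete** if it is polynomial-time equivalent to **PA**.

The principal contributions of this paper are as follows:

1. $\mathrm{EQII}_2$ is **AEXP(poly)-complete**. It is hard even for antecedents of the form $y_0\ge1,\ 0\le y_i\le y_0$.
2. $\mathrm{EQII}_w$ is **PA-complete** for every $w\ge3$.
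3. A decomposition of the plays of **Y**, which yields the upper bound in item 1. The same argument places width one in **PSPACE**.

Together with a short reduction for general antecedents, this gives the following classification. Every entry is a completeness result.

| Width | Exogenous antecedent | Arbitrary antecedent |
|---|---|---|
| 1 | **PSPACE** | **PSPACE** |
| 2 | **AEXP(poly)** | **PA** |
| 3 or more | **PA** | **PA** |

Section 2 reviews related work. Section 3 proves the upper bounds, and Section 4 proves the lower bounds for widths two and three. Section 5 treats arbitrary antecedents and revisits the variants of Wojciechowski et al. (2016). Section 6 lists open problems.

## 2 Motivation and Related Work

An EQII is the feasibility problem of a multistage robust integer program whose uncertainty set does not depend on the decisions. Coupled uncertainty is common in scheduling. The execution times of jobs may lie between $0$ and a load level that is revealed at the start, which gives width two. The durations of two jobs may have to fit within a window that is also uncertain, which gives width three.

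It is not evident that such couplings can create the hardness of **PA**. In an EQII, **X** faces a fixed conjunction of inequalities in every scenario, whereas **PA** has disjunctions over unbounded quantities. The usual encoding of a disjunction needs a constant that dominates all values involved, and no such constant is available.

The closest earlier work is that of Chistikov and Haase (2017). They showed that QIP with $k$ quantifier blocks, the last one existential, is complete for the $k$th level of the polynomial hierarchy, even with unbounded variables. Their universal variables are uncoupled. Nguyen and Pak (2020) proved hardness results in fixed dimension.

Polyhedral uncertainty has been studied for QIPs with bounded variables (see Goerigk and Hartisch, 2020). Goerigk et al. (2022) placed multistage robust combinatorial problems in the polynomial hierarchy. Poss et al. (2026) classified many static and two-stage problems, including unbounded ones. We know of no earlier classification for unbounded coupled uncertainty over arbitrarily many stages.

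For **PA** itself, Haase (2014) settled the fragments with a fixed number of alternations. If *every* atom has at most two variables, with unit coefficients, then the theory is in **PSPACE** (Benedikt et al., 2023). Our restriction leaves the consequent free.

Several of our tools are borrowed:

- The short formulas for large numbers in Section 4.1 follow Fischer and Rabin (1974).
- The bound in Appendix A is the classical one of Cooper (1972), Oppen (1978), and Ferrante and Rackoff (1975).
- The test in Section 4.4 is a one-sided Ehrenfeucht–Fraïssé game.
- Replacing a continuum of scenarios by a finite tree has a precedent in stochastic linear programming (Forcier et al., 2024).
- Lemma 3.3 is an online relative of the sign-compatible decompositions behind the proximity theorem of Cook et al. (1986).

## 3 Upper bounds for widths one and two

Coefficients are integers written in binary, $s$ is the length of the input, and $\|\cdot\|$ is the maximum norm. Reductions are polynomial-time many-one. A feasible rational linear system has a solution of polynomial size, which can be found in polynomial time (Schrijver, 1987). We use this fact freely.

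After adding dummy variables, an EQII has the form

$$\forall y_1\,\exists x_1\ldots\forall y_n\,\exists x_n\;\;[\,Ny\le d\ \rightarrow\ Ax+My\le b\,], \tag{2}$$

where all variables are scalars. Put $U=\{y\in\mathbb Z^n: Ny\le d\}$. A *winning strategy on* $Y\subseteq\mathbb Z^n$ is a map $x:Y\to\mathbb Z^n$ such that

- $x_t(y)$ depends only on $y_1,\dots,y_t$, and
- $Ax(y)+My\le b$ for all $y\in Y$.

EQII (2) holds if and only if there is a winning strategy on $U$.

### 3.1 Bounding the moves of X

**Lemma 3.1** *Let $Y\subseteq[-R,R]^n$ with $R\ge1$. If there is a winning strategy on $Y$, then there is one with $\|x(y)\|\le2^{\mathrm{poly}(s)}R$ for all $y\in Y$.*

**Proof:** Call a quantity *moderate* if its absolute value is at most $2^{\mathrm{poly}(s)}R$. Let $I$ index the rows $a_i$ of $A$ that vanish on the whole cone $\{x:Ax\le0\}$.

By the definition of $I$, there is a vector $g$ with $A_Ig=0$ and $a_ig\le-1$ for $i\notin I$. By Farkas' lemma, there is a row vector $\mu\ge0$ with $\mu A=0$ and $\mu_i\ge1$ for $i\in I$. Both can be taken integral and of polynomial size.

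Each $a_ix(y)$ has a moderate upper bound. Since $\mu Ax(y)=0$, it follows that $A_Ix(y)$ is moderate.

Call $t$ *free* if $\ker A_I$ contains a vector whose first nonzero entry is in position $t$. Fix such a vector $v^t$, integral and of polynomial size, with $v^t_t>0$. For each free $t$, in increasing order, replace $x(y)$ by

$$x(y)-\lfloor x_t(y)/v^t_t\rfloor\, v^t.$$

The multiplier depends only on $y_1,\dots,y_t$, and the coordinates before $t$ do not change. Thus the dependence condition is preserved, and so is $A_Ix(y)$.

Afterwards $0\le x_t(y)<v^t_t$ for every free $t$. The other columns of $A_I$ are linearly independent, because a dependence among them would make one of them free. By Cramer's rule, all of $x(y)$ is now moderate.

Finally, add the same moderate multiple of $g$ to every $x(y)$, large enough to satisfy the rows outside $I$ again. □

### 3.2 Walls and rays

For the rest of this section the width is at most two. We call a quantity *small* if it is at most $\mathrm{poly}(s)$ at width one, and at most $2^{\mathrm{poly}(s)}$ at width two.

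For each $t$ we define a set $F_t$ of linear functions of $y_1,\dots,y_{t-1}$, called *walls*, together with a constant $\kappa$.

At width one, let $F_t=\{0\}$ and $\kappa=1$. At width two, let $\Gamma$ be the set of absolute values of the nonzero entries of $N$. Put $\kappa=2^{s2^{n+1}}$ and

$$F_t=\{0\}\cup\Big\{\pm\Big(\prod_{c\in\Gamma}c^{k_c}\Big)y_j\;:\;j<t,\ k_c\in\mathbb Z,\ \sum_c|k_c|\le2^{n-t+1}\Big\}.$$

In both cases $|F_t|$ and $\log\kappa$ are small. The numerator and denominator of each slope are at most $\sqrt\kappa$. Write $\delta_{t,f}(y)=y_t-f(y)$. We need two properties.

- **(W1)** Every nonzero row of $N$ equals $\gamma\,\delta_{t,f}$ for some $t$, some $f\in F_t$ and some $|\gamma|\ge1$.
- **(W2)** For distinct $f,g\in F_t$, we have $g-f=\gamma\,\delta_{j,h}$ for some $j<t$, some $h\in F_j$ and some $|\gamma|\ge1/\kappa$.

For (W1), divide the row by its last nonzero entry. For (W2) with $k<j<t$, write

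$$\alpha y_j-\beta y_k=\alpha\big(y_j-(\beta/\alpha)y_k\big).$$

The exponent sum of $\beta/\alpha$ is at most $2^{n-t+2}\le2^{n-j+1}$, as required. If $g-f$ involves only one variable, take $h=0$.

A *ray* is a vector $r\in\mathbb Q^n$ whose first nonzero entry is $\pm1$, and each of whose later entries satisfies $r_j=f(r)$ for some $f\in F_j$. A ray is *admissible* if $Nr\le0$. There are at most $2n\prod_t|F_t|$ rays. Their entries have small encoding length and absolute value at most $\kappa^n$.

Consider the following linear system. It has an unknown $\xi(r)\in\mathbb Q^n$ for $r=0$ and for each admissible ray $r$.

$$\begin{aligned}&\xi(0)=0,\qquad A\xi(r)+Mr\le0\ \text{ for all } r,\\ &\xi_t(r)=\xi_t(r')\ \text{ whenever } r \text{ and } r' \text{ agree in their first } t \text{ entries.}\end{aligned} \tag{3}$$

The encoding length of System (3) is small.

**Lemma 3.2** *If $U\ne\emptyset$ and EQII (2) holds, then System (3) is feasible.*

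**Proof:** Fix $y^0\in U$ and a winning strategy $x$ on $U$. Let $k$ be a positive common denominator of all rays. Then $y^0+kr\in U$ for each admissible $r$. The vectors

$$\xi(r)=\big(x(y^0+kr)-x(y^0)\big)/k$$

satisfy the equations of (3), and they satisfy

$$A\xi(r)+Mr\le\big(b-My^0-Ax(y^0)\big)/k.$$

The right-hand sides for which a linear system is feasible form a closed set. Now let $k\to\infty$. □

### 3.3 Decomposing the plays of Y

We show that every legal play is the sum of one bounded legal play and many scaled rays. The decomposition can be computed move by move.

Let $q\ge1$ be an integer such that $qr$ is integral for every ray $r$. Put

$$G=q\kappa^n,\qquad T_n=\|d\|+1,\qquad T_{t-1}=2\kappa(T_t+G),\qquad R=n\kappa^n(T_1+G).$$

**Lemma 3.3** *Every $y\in U$ can be written as $y=y'+\rho^1+\dots+\rho^k$ so that the following hold.*

1. *$y'\in U$ and $\|y'\|\le R$.*
2. *Each $\rho^i$ is $q$ times an admissible ray.*
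3. *For every $t$, the entries $y'_1,\dots,y'_t$ and the multiset of nonzero length-$t$ prefixes of the $\rho^i$ depend only on $y_1,\dots,y_t$.*

**Proof:** We read $y$ from left to right, breaking all ties by a fixed rule. After step $t$ we hold a vector $y'\in\mathbb Z^t$ and a list of *tokens*, and together they sum to $(y_1,\dots,y_t)$. A token is a nonzero length-$t$ prefix of $q$ times a ray.

Step $t$ extends each token $\rho$ by an entry $f(\rho)$ with $f\in F_t$. It may also create new tokens $(0,\dots,0,\pm q)$. These choices determine $y'_t$, so item 3 holds by construction. The entries of tokens are integers of absolute value at most $G$.

We maintain the following invariant for all $j\le t$, all $h\in F_j$, all tokens $\rho$ and both signs $\varepsilon=\pm1$:

$$\varepsilon\,\delta_{j,h}(\rho)>0\quad\Longrightarrow\quad\varepsilon\,\delta_{j,h}(y')\ge T_j. \tag{4}$$

Step $t$ does not affect (4) for $j<t$, so it only has to establish (4) for $j=t$.

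Before step $t$, property (W2) and the invariant give, for all $f,g\in F_t$ and all tokens $\rho$,

$$g(\rho)>f(\rho)\quad\Longrightarrow\quad g(y')-f(y')\ge2T_t+2G. \tag{5}$$

Order the walls of $F_t$ so that $f_1(y')\le\dots\le f_p(y')$. By (5), the same weak order holds at every token. By linearity, it also holds at $y$. There are three cases.

*Case 1: $y_t\ge f_p(y)$.* Put $f=f_p$ and extend every token $\rho$ by $f(\rho)$. Then

$$y'_t=f(y')+y_t-f(y)\ge f(y').$$

While $y'_t\ge f(y')+T_t+q$, create a token $(0,\dots,0,q)$, which lowers $y'_t$ by $q$. At the end, $f(y')\le y'_t<f(y')+T_t+q$. If a token was created, then also $y'_t\ge f(y')+T_t$.

To check (4), let $h\in F_t$. No token has $\rho_t<h(\rho)$. If an old token has $\rho_t>h(\rho)$, then (5) gives $y'_t-h(y')\ge f(y')-h(y')\ge T_t$. If there is a new token, then $y'_t-h(y')\ge y'_t-f(y')\ge T_t$.

*Case 2: $y_t\le f_1(y)$.* This is symmetric to Case 1.

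*Case 3: $f(y)\le y_t\le g(y)$ for consecutive walls $f=f_a$ and $g=f_{a+1}$.* Call a token *wide* if $g(\rho)>f(\rho)$. Call it *low* if it is extended by $f(\rho)$, and *high* if it is extended by $g(\rho)$.

Start with all tokens low, so that $y'_t\ge f(y')$. While $y'_t>g(y')-T_t$ and some wide token is low, make one such token high. Each switch lowers $y'_t$ by at most $2G$. At the end the following hold.

(i) If some wide token is high, then $y'_t\ge f(y')+T_t$. Indeed, after the last switch $y'_t>g(y')-T_t-2G$, and (5) applies.

(ii) If some wide token is low, then $y'_t\le g(y')-T_t$. This is the stopping rule.

(iii) $f(y')\le y'_t\le g(y')$. The lower bound holds initially, and by (i) it holds after any switch. The upper bound follows from (ii) unless $\rho_t=g(\rho)$ for every token. In that event, $y'_t=g(y')-(g(y)-y_t)\le g(y')$.

To check (4), suppose that $\rho_t>h(\rho)$ for some $h\in F_t$. Then $h$ is one of $f_1,\dots,f_a$, so $h(\rho)\le f(\rho)$ and $h(y')\le f(y')$.

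- If $h(\rho)<f(\rho)$, then (5) and (iii) give $y'_t-h(y')\ge T_t$.
- If $h(\rho)=f(\rho)$, then $\rho$ is wide and high, and (i) gives the same conclusion.

The situation $\rho_t<h(\rho)$ is symmetric, with (ii) in place of (i).

In all three cases, $|y'_t|\le\kappa\max_{j<t}|y'_j|+T_1+G$. Hence $\|y'\|\le R$ after step $n$.

It remains to check the antecedent. Let $ay\le d_i$ be one of its rows. By (W1) and (4),

$$a\rho>0\ \Longrightarrow\ ay'>\|d\|,\qquad\qquad a\rho<0\ \Longrightarrow\ ay'<-\|d\|.$$

Suppose that some token had $a\rho>0$. Then no token would have $a\rho<0$, and so $ay\ge ay'>d_i$, contrary to $y\in U$. Hence all tokens come from admissible rays. Moreover, either $ay'=ay$ or $ay'<-\|d\|$. Thus $y'\in U$. □

### 3.4 Complexity of widths one and two

**Theorem 3.1** *$\mathrm{EQII}_1$ is in* **PSPACE**, *and $\mathrm{EQII}_2$ is in* **AEXP(poly)**.

**Proof:** If $U=\emptyset$, which is an integer programming question, accept. Otherwise, build and solve System (3). If it is infeasible, reject, as justified by Lemma 3.2.

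If it is feasible, let $\xi$ be the computed solution. Let $q$ be the least common denominator of all rays and all $\xi(r)$. Define $R$ as in Section 3.3. Both $\log q$ and $\log R$ are small.

We claim that (2) holds if and only if there is a winning strategy $x'$ on $U\cap[-R,R]^n$. Necessity is clear. For sufficiency, decompose $y\in U$ by Lemma 3.3 and put

$$x(y)=x'(y')+\sum_i q\,\xi(\rho^i/q).$$

This vector is integral. By the equations of (3), the entry $\xi_t(\rho^i/q)$ depends only on the length-$t$ prefix of $\rho^i$, and it vanishes if that prefix is zero. So $x_t(y)$ depends only on $y_1,\dots,y_t$. Finally,

$$Ax(y)+My=\big(Ax'(y')+My'\big)+\sum_i\big(qA\,\xi(\rho^i/q)+M\rho^i\big)\le b.$$

This proves the claim.

By Lemma 3.1, we may also restrict **X** to moves of absolute value at most $2^{\mathrm{poly}(s)}R$. All moves now have small encoding length. An alternating machine plays the resulting game in small time, with $O(n)$ alternations. At width one, this is alternating polynomial time, which equals **PSPACE**. □

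## 4 Lower bounds for widths two and three

In our reductions, **Y** opens the game by naming a scale $\nu$. This scale serves as the large constant in the encoding of disjunctions. Two difficulties arise.

First, **Y** may name an unsuitable scale. Section 4.1 makes this harmless. Second, **X** needs switches that take only the values $0$ and $\nu$, and this condition is not convex. Sections 4.2 to 4.4 enforce it for one well-chosen $\nu$, while keeping both honest values available for every $\nu$.

Throughout, let

$$K_j=2^{2^j},\qquad L_j=\mathrm{lcm}(1,2,\dots,K_j-1).$$

### 4.1 Sentences on an initial segment

For a Presburger sentence $\Phi$, let $\Phi[\nu]$ be its truth value when all quantifiers range over $\{0,\dots,\nu\}$.

**Lemma 4.1** *Let $\mathcal P$ be a problem in* **AEXP(poly)**, *or let $\mathcal P$ be* **PA**. *From an instance of $\mathcal P$, one can compute in polynomial time a prenex sentence $\Phi$ and a number $m$ in unary with the following properties.*

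1. *For a yes-instance, $\Phi[\nu]$ is true for every $\nu\ge1$.*
2. *For a no-instance, $\Phi[\nu^*]$ is false. Here $\nu^*=K_m$ if $\mathcal P$ is in* **AEXP(poly)**, *and $\nu^*=L_m$ if $\mathcal P$ is* **PA**.

**Proof:** Let $D_0(u,v)$ be $v=2u$, and let $E_0(u,v)$ be $2u\le v\le2u+1$. For $\Theta\in\{D,E\}$, put

$$\Theta_{j+1}(u,v)\ \equiv\ \exists w\,[\Theta_j(u,w)\wedge\Theta_j(w,v)].$$

Then $D_j(u,v)$ says that $v=K_ju$, and $E_j(u,v)$ says that $u=\lfloor v/K_j\rfloor$.

Let $P_0(p,q,z)$ be $(p=0\wedge z=0)\vee(p=1\wedge z=q)$. Let $P_{j+1}(p,q,z)$ assert that there are $p_0,p_1,p_2,z_0,z_1,z_2$ with

$$P_j(p_0,q,z_0),\quad P_j(p_1,q,z_1),\quad D_j(p_1,p_2),\quad D_j(z_1,z_2),\quad p=p_0+p_2,\quad z=z_0+z_2.$$

Then $P_j(p,q,z)$ says that $p<K_j$ and $z=pq$.

No witness exceeds the largest argument, so these meanings are valid on every initial segment. Two recursive calls $\Theta(\bar a)\wedge\Theta(\bar b)$ can be merged into $\forall\bar c\,[(\bar c=\bar a\vee\bar c=\bar b)\to\Theta(\bar c)]$. Thus all these formulas have size polynomial in $j$.

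*The case of* **AEXP(poly)**. Consider prenex propositional sentences with quantifiers over Boolean functions, in which every argument of a function is a propositional variable. Deciding their truth is **AEXP(poly)-complete** (Hannula et al., 2016, Proposition 2.3 and Lemma 3.10). We treat propositional variables as functions of arity $0$. Let $m$ be the largest arity in the given sentence.

Represent a function $f$ of arity $k$ by a number $X_f$. The value $f(a_0,\dots,a_{k-1})$ is the binary digit of $X_f$ in position $\sum_ja_j2^j$. Every number represents a function. If $\nu\ge K_m$, then every function of arity at most $m$ is represented in $\{0,\dots,\nu\}$.

The atom $f(a_0,\dots,a_{k-1})$ holds if and only if there are $Z_0,\dots,Z_k$ such that

- $Z_0=X_f$, and $Z_k$ is odd;
- $E_j(Z_{j+1},Z_j)$ holds for each $j$ with $X_{a_j}$ odd;
- $Z_{j+1}=Z_j$ for each $j$ with $X_{a_j}$ even.

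Let $\Psi$ be the resulting translation, and let $\Phi$ be $(\exists w\,D_m(1,w))\to\Psi$. Then $\Phi[\nu]$ is vacuously true for $\nu<K_m$. For $\nu\ge K_m$, it agrees with the given sentence.

*The case of* **PA**. Let $\psi=Q_1z_1\ldots Q_kz_k\,\varphi$ be a sentence over $\mathbb N$ of length $s$. Take the polynomial $\pi$ of Lemma A.1, and put $j_i=\pi(s)+2+2i$ and $m=j_k$.

For $j\ge2$ we have $2^{K_j-1}\le L_j\le2^{K_j^2}$. The lower bound follows from $\mathrm{lcm}(1,\dots,B)\ge2^B$ for $B\ge7$ (Nair, 1982). Since $K_{j+2}=K_j^4$, we obtain

$$L_{j+2}\ge2^{K_j}(1+L_j).$$

By Lemma A.1, restricting each $z_i$ to $z_i\le L_{j_i}$ does not change the truth of $\psi$.

If $\nu\ge K_j$, then the formula

$$H_j(v)\ \equiv\ v\ge1\wedge\forall p\,[(p\ge1\wedge P_j(p,1,p))\to\exists q\,P_j(p,q,v)]$$

says that $v$ is a positive multiple of $L_j$. Also $L_j\ge K_j$ for $j\ge2$. So for every $\nu\ge1$, the formula

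$$\Lambda_j(v)\ \equiv\ (\exists w\,D_j(1,w))\wedge H_j(v)\wedge\forall v'\,[H_j(v')\to v\le v']$$

holds exactly when $v=L_j$. Let $\Phi$ be

$$\forall w_1\ldots\forall w_k\,\Big[\bigwedge_i\Lambda_{j_i}(w_i)\ \to\ Q_1z_1\le w_1\ldots Q_kz_k\le w_k\ \varphi\Big].$$

Then $\Phi[\nu]$ is vacuously true for $\nu<L_m$, and it agrees with $\psi$ for $\nu\ge L_m$.

In both cases, we finish by putting $\Phi$ in prenex form. □

### 4.2 Switch tests

A *switch test* $\tau(\nu,e)$ is a quantified implication with free variables $\nu$ and $e$ that has three properties:

- Its antecedent mentions only $\nu$ and the universal variables of $\tau$.
- Its antecedent is satisfiable for every $\nu\ge1$.
- $\tau(\nu,0)$ and $\tau(\nu,\nu)$ hold for every $\nu\ge1$.

The test is *sound at* $\nu^*$ if $\tau(\nu^*,e)$ fails whenever $0<e<\nu^*$.

**Lemma 4.2** *Given a prenex sentence $\Phi$ and a switch test $\tau$, one can build in polynomial time an EQII with the following properties.*

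1. *It holds if $\Phi[\nu]$ is true for every $\nu\ge1$.*
2. *It fails if, for some $\nu^*\ge1$, the test is sound at $\nu^*$ and $\Phi[\nu^*]$ is false.*
3. *Its antecedent consists of $\nu\ge1$, bounds $0\le y\le\nu$, and copies of the antecedent of $\tau$.*

**Proof:** Write $\Phi=Q_1z_1\ldots Q_kz_k\,\varphi$. After pushing negations into the atoms, $\varphi$ is built with $\wedge$ and $\vee$ from atoms $\alpha(z)\le0$, where $\alpha$ is affine with integer coefficients. Let $|\alpha|$ be the sum of the absolute values of these coefficients, including the constant term.

Introduce a variable $e_g$ for each subformula $g$ of $\varphi$. The quantifier string begins with

$$\forall\nu\;Q_1z_1\ldots Q_kz_k\;\exists(e_g)_g.$$

It continues with the strings of the tests $\tau(\nu,e_g)$, one after another, on fresh variables.

The antecedent contains $\nu\ge1$, the bounds $0\le z_i\le\nu$ for universal $z_i$, and the antecedents of the tests. The consequent contains the bounds $0\le z_i\le\nu$ for existential $z_i$, the consequents of the tests, and the following constraints:

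- $0\le e_g\le\nu$ for every $g$, and $e_\varphi=0$;
- $\alpha(z)\le|\alpha|\,e_g$ if $g$ is the atom $\alpha(z)\le0$;
- $e_{g_1}\le e_g$ and $e_{g_2}\le e_g$ if $g=g_1\wedge g_2$;
- $e_{g_1}+e_{g_2}\le e_g+\nu$ if $g=g_1\vee g_2$.

For item 1, we may assume that **Y** respects the antecedent. Then **X** follows a winning strategy for $\Phi[\nu]$. Next **X** sets $e_g=0$ for true subformulas and $e_g=\nu$ for false ones. This satisfies the listed constraints, and **X** can pass every test.

For item 2, **Y** names $\nu^*$ and follows a strategy refuting $\Phi[\nu^*]$. Whatever **X** does, **Y** can satisfy the antecedent. So we may assume that **X** respects all bounds.

If some $e_g$ lies strictly between $0$ and $\nu^*$, then **Y** wins the corresponding test. Otherwise, the listed constraints imply by induction that $g$ is true whenever $e_g=0$. Since $\varphi$ is false, one of these constraints is violated. □

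### 4.3 Complexity of width two

**Theorem 4.1** *$\mathrm{EQII}_2$ is* **AEXP(poly)-complete**. *It is hard even when the antecedent consists of $\nu\ge1$ and $0\le y\le\nu$ for every other universal variable $y$, where $\nu$ is the first universal variable.*

**Proof:** Membership is Theorem 3.1. By Lemmas 4.1 and 4.2, it suffices to construct a switch test of size polynomial in $m$ that is sound at $K_m$ and whose antecedent has the stated form.

We first express the relation $u_m=\lceil v_m/K_m\rceil$ for $u_m,v_m\in[0,\nu]$. For $j=m,\dots,1$, use the quantifiers

$$\exists w_j\ \forall y_j\ \exists u_{j-1}\,\exists v_{j-1}.$$

The antecedent is $0\le y_j\le\nu$. The consequent bounds all existential variables by $0$ and $\nu$. It also contains $2u_0-1\le v_0\le2u_0$ and, for each $j$,

$$\|(u_{j-1},v_{j-1})-(u_j,w_j)\|\le2y_j,\qquad\|(u_{j-1},v_{j-1})-(w_j,v_j)\|\le2(\nu-y_j).$$

Call a pair $(u,v)$ *$j$-correct* if $u=\lceil v/K_j\rceil$. The constraint on $(u_0,v_0)$ says that this pair is $0$-correct.

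Suppose that $(u_j,v_j)$ is $j$-correct. Then **X** picks $w_j=\lceil v_j/K_{j-1}\rceil$, which makes both $(u_j,w_j)$ and $(w_j,v_j)$ $(j-1)$-correct. **X** copies the first pair if $y_j\le\nu/2$, and the second pair otherwise. The two pairs differ by at most $\nu$ in norm, so both constraints hold.

Suppose instead that $(u_j,v_j)$ is not $j$-correct. Then for every $w_j$, one of the two pairs is not $(j-1)$-correct. **Y** forces that pair to be copied by playing $y_j=0$ or $y_j=\nu$.

By induction, **X** wins exactly when $(u_m,v_m)$ is $m$-correct.

The test lets **X** choose three numbers in $[0,\nu]$. It then runs three copies of this gadget in sequence to verify the three terms of

$$\Big\lceil\frac e{K_m}\Big\rceil+\Big\lceil\frac{\nu-e}{K_m}\Big\rceil\le\Big\lceil\frac\nu{K_m}\Big\rceil,$$

and it puts this inequality in the consequent. The inequality holds for $e\in\{0,\nu\}$ and every $\nu$. For $\nu=K_m$ and $0<e<\nu$, it reads $1+1\le1$, which is false. □

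### 4.4 Complexity of width three

**Theorem 4.2** *$\mathrm{EQII}_w$ is* **PA-complete** *for every $w\ge3$.*

**Proof:** Every EQII is a Presburger sentence. By Lemmas 4.1 and 4.2, it suffices to construct a switch test of width three and size polynomial in $m$ that is sound at $L_m$.

Put $\ell=3m+2$, $y_0=\nu$ and $x_0=e$. The test has the quantifier string

$$\forall y_1\,\exists x_1\ldots\forall y_\ell\,\exists x_\ell\ \ \forall(u_{ijk})_{0\le i,j,k\le\ell}.$$

For each triple $(i,j,k)$, the antecedent contains

$$y_i+y_j\le u_{ijk},\qquad y_k\le u_{ijk},$$

and the consequent contains

$$|x_i+x_j-x_k|\le2u_{ijk}-y_i-y_j-y_k.$$

The best choice for **Y** is $u_{ijk}=\max(y_i+y_j,\,y_k)$. So **X** wins exactly when

$$|x_i+x_j-x_k|\le|y_i+y_j-y_k|\quad\text{for all } i,j,k. \tag{6}$$

If $e=0$, then **X** always answers $0$. If $e=\nu$, then **X** copies the moves of **Y**. Either way (6) holds, so this is a switch test.

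For soundness, call a triple *broken* if $y_i+y_j=y_k$ but $x_i+x_j\ne x_k$. A broken triple violates (6). A *defect with factor* $p\in\mathbb N$ is a pair of indices $a,b$ already played such that $y_b=py_a$ but $x_b\ne px_a$.

We claim that from a defect with factor $p\le K_j$, the player **Y** can force a broken triple within $3j+1$ further rounds.

Let $j=0$, so that $p\le2$.

- If $p=0$, then $(b,b,b)$ is broken.
- If $p=2$, then $(a,a,b)$ is broken.
- If $p=1$, then **Y** plays $y_c=2y_a$, and one of $(a,a,c)$ and $(b,b,c)$ is broken.

Let $j\ge1$. Write $p=K_{j-1}p_1+p_0$ with $0\le p_0,p_1\le K_{j-1}$. Then **Y** plays

$$p_1y_a,\qquad K_{j-1}p_1y_a,\qquad p_0y_a.$$

If the answers create a defect with factor at most $K_{j-1}$, we apply the induction hypothesis. Otherwise the answers are $p_1x_a$, $K_{j-1}p_1x_a$ and $p_0x_a$. The last two moves of **Y** sum to $y_b$, while the answers to them sum to $px_a\ne x_b$. This is a broken triple, and the claim follows.

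Now let $\nu=L_m$ and $0<e<L_m$. Then $e$ is not a multiple of $L_m$, so some positive $p<K_m$ does not divide $e$. The player **Y** opens with $y_1=L_m/p$. Whatever the answer, $y_0=py_1$ and $x_0\ne px_1$. By the claim, **Y** wins within the remaining $3m+1$ rounds. □

## 5 Arbitrary antecedents and the unbounded variants

If the antecedent may contain existential variables, then no scale is needed.

**Theorem 5.1** *QII of width two is* **PA-complete**, *even if every inequality of the antecedent has the form $y\ge0$ or $y\le x$.*

**Proof:** Take a prenex sentence over $\mathbb N$ whose matrix $\varphi$ is written as in the proof of Lemma 4.2. Put the sign constraints of universal variables in the antecedent, and those of existential variables in the consequent. Append a variable $\exists e_g$ for each subformula $g$, and then a variable $\forall u_g$ for each disjunction $g$.

For $g=g_1\vee g_2$, the antecedent contains $u_g\le e_{g_1}$ and $u_g\le e_{g_2}$. The consequent contains $e_\varphi\le0$ and the following constraints:

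- $\alpha(z)\le e_g$ if $g$ is the atom $\alpha(z)\le0$;
- $e_{g_1}\le e_g$ and $e_{g_2}\le e_g$ if $g=g_1\wedge g_2$;
- $u_g\le e_g$ if $g=g_1\vee g_2$.

Once $u_g$ is quantified, the last constraint says that $\min(e_{g_1},e_{g_2})\le e_g$. Thus the least feasible $e_g$ is obtained by reading $\wedge$ as maximum and $\vee$ as minimum. It is nonpositive exactly when $g$ is true. □

Wojciechowski et al. (2016) define five variants. In QIP, PQIP and UQIP, each universal variable has two, one or no constant bounds, respectively. In PQII and UQII, the antecedent is $Cx\le d$, with or without $y\ge0$.

**Corollary 5.1** *QII of width one and each of these five variants are* **PSPACE-complete**.

**Proof:** Move any bounds on universal variables into the antecedent. If some nonzero row of the antecedent contains only existential variables, then **X** violates that row and wins. Otherwise the instance is an EQII of width one, and Theorem 3.1 applies.

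For hardness, use the standard encoding of a quantified Boolean formula by $0/1$ variables and one inequality per clause. Where $0/1$ bounds on a universal variable $y$ are not allowed, use its parity $\beta$. It is defined by existential variables $h,\beta$ with $y=2h+\beta$ and $0\le\beta\le1$. □

The complexity of QIP was left open by Wojciechowski et al. (2016). Their Theorems 4.1, 4.2, 5.1 and 5.2 state that the other four variants are **PA-complete**. Under polynomial-time reductions this cannot hold, because **PA** is not in **PSPACE** (Fischer and Rabin, 1974). The step that fails is the encoding of a disjunction by a fixed large constant.

**Example (1):** The sentence $\forall y\,(y\le0\vee y\ge1)$ is true. Its encoding with a constant $B$ is

$$\forall y\ \exists w\quad 0\le w\le1,\quad y\le Bw,\quad y\ge1-B(1-w).$$

This is false for every $B$, as $y=|B|+1$ shows.

Their statement that general QII is **PA-complete** is correct, and it follows from either Theorem 4.2 or Theorem 5.1.

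## 6 Conclusion

In this paper, we classified exogenous QIIs with unrestricted quantifier alternation by the width of the antecedent. Widths one, two and three correspond to quantified Boolean formulas, real addition and Presburger Arithmetic. Allowing the antecedent to depend on the decisions of **X** changes the classification only at width two.

The hardness beyond **PSPACE** requires an unbounded uncertainty set. If $Ny\le d$ is a polytope, then its points have magnitude $2^{\mathrm{poly}(s)}$, and Lemma 3.1 gives a **PSPACE** bound at every width.

Two questions remain open. The reductions of Section 4 use a growing number of alternations, so they do not determine the complexity of EQII with a fixed number of stages. It would also be interesting to classify particular uncertainty sets of large width, such as $y\ge0,\ y_1+\dots+y_n\le y_0$, where the budget $y_0$ is unknown.

## A Presburger Arithmetic

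Presburger formulas are first-order formulas whose atoms are linear inequalities with binary integer coefficients. The theories over $\mathbb N$ and over $\mathbb Z$ are polynomial-time equivalent. The following bound is classical. We prove it in the form used above.

**Lemma A.1** *There is a polynomial $\pi$ with the following property. Let $\chi(z,\bar u)$ be a prenex formula over $\mathbb N$ of length at most $s$, or the negation of one. For every $\bar u$, if some $z$ satisfies $\chi(z,\bar u)$, then some $z\le2^{K_{\pi(s)}}(1+\|\bar u\|)$ does.*

**Proof:** Work over $\mathbb Z$, with the sign constraints moved into the matrix. Say that a condition has *type* $(\lambda,c,T,P)$ if it is a Boolean combination of

- conditions that are $P$-periodic in every variable, and
- inequalities $\ell\le t$ with $|t|\le T$, where $\ell$ ranges over at most $\lambda$ integer linear forms whose coefficients have absolute value at most $c$.

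We include the coordinate forms among the $\lambda$ forms. Negation preserves the type.

Fix $\bar u$. Each form $\ell=az+\ell'(\bar u)$ with $a\ne0$ has a root in $z$. A solution at distance more than $T+P$ from all roots can be moved by $P$ towards the nearest root without changing any truth value. So if a solution exists, there is one of the form

$$z=(j-\ell'(\bar u))/a,\qquad|j|\le c(T+P). \tag{7}$$

To eliminate $\exists z$, take the disjunction over all substitutions (7), each with the condition that $a$ divides $j-\ell'(\bar u)$. After clearing denominators, the result has type

$$\big(\lambda^2,\ 2c^2,\ 2c^2(T+P),\ Pc^\lambda\big).$$

After at most $s$ eliminations, $\lambda$ and $c$ are at most doubly exponential in a polynomial of $s$. The numbers $P$ and $T$ are at most triply exponential. One more application of (7) gives the bound. □
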